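# From Stretch to Feasibility to ERM: Undirected Shortest Paths Need Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a graph means replacing its edge weights by weights of small aspect ratio, while keeping the new shortest paths nearly shortest for the old weights. Bernstein, Bodwin and Wein (2024) showed that undirected graphs can require exponential aspect ratio when the permitted stretch is at most $13/12$. They asked whether some larger constant stretch always allows polynomial aspect ratio. We show that it does not. For every constant stretch $\alpha>1$, the worst-case aspect ratio on $n$ vertices is $2^{\Theta(n)}$, and polynomial aspect ratio requires stretch $\Omega(\sqrt{\log n})$.

Our lower bound is combinatorial, and we state it in the terms of Mishra, Raj and Vaswani (2024), who reduce inverse linear programming first to convex feasibility and then to empirical risk minimization (ERM) of the squared distance to the optimality cones. We construct graphs on which this loss stays positive over all costs of subexponential range, whichever approximate routes are chosen as labels. We also show that the earlier method of forcing individual paths cannot give such a bound at stretch $4$ or more.

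## 1 Introduction

The aspect ratio of a weighted graph is its largest edge weight divided by its smallest. Many shortest-path algorithms slow down as this ratio grows. It is therefore natural to ask whether a graph can be reweighted to have small aspect ratio without spoiling its routes. A reweighting has *stretch* $\alpha$ if each of its shortest paths is within a factor $\alpha$ of optimal for the original weights. Two settings in which this question arises are the following.

*Example 1*: The guarantees of many hopset, dynamic and distributed shortest-path algorithms depend on the logarithm of the aspect ratio (see Bernstein et al., 2024). A reweighting of polynomial aspect ratio would replace this logarithm by $O(\log n)$.

*Example 2*: When edge costs are learned from observed routes, the model outputs costs in a limited range. One may hope that a limited range is enough if the predicted routes only have to be approximately optimal.

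Bernstein et al. (2024) proved that directed graphs can require aspect ratio $2^{\Omega(n)}$ at any stretch. For undirected graphs they obtained this bound only for $\alpha\le 13/12$. Their Open Question 2 asks whether every undirected graph has a reweighting with constant stretch and aspect ratio $\mathrm{poly}(n)$. The difficulty is that a reweighting may choose among very many acceptable routes for each pair of vertices. We resolve the question through the following contributions.

**Contribution 1**: We show that for $\alpha\ge4$, all pairs with only one acceptable route can be served simultaneously with aspect ratio $O(n)$ (Section 3). A superpolynomial lower bound must therefore deal with pairs whose route is a matter of choice.

**Contribution 2**: We express reweighting as a family of convex feasibility problems, one for each choice of routes (Section 4), and pass to the associated squared-distance loss (Section 5).

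**Contribution 3**: We bound this loss from below, uniformly over the choice of routes (Section 6). This gives an aspect ratio of at least $2^{(n-1)/B}/(2n)$ with $B=2^{O(\alpha^2)}$, and answers the open question in the negative.

**Contribution 4**: We prove an upper bound of $2^{O(n)}$ for every constant $\alpha>1$ (Section 7). The lower bound is therefore tight up to the constant in the exponent.

## 2 Related Work

We compare our results with earlier work and identify the ideas that we borrow.

**Shortest-path preserving reweightings**: Bernstein et al. (2024) introduced the problem. Besides the lower bounds above, they showed that directed acyclic graphs always admit aspect ratio $O(n)$. Their exponential bounds for general graphs exhibit paths that must remain shortest and add up the resulting inequalities. They expected this method to fail for undirected graphs at stretch $2$. More recently, Wang and Wein (2026) proved exponential lower bounds for *integer* weights in directed acyclic graphs, the subject of another question from the same paper. To our knowledge, $13/12$ remained the largest stretch with a superpolynomial lower bound for undirected graphs. In contrast, our bound covers every constant stretch and stretch up to a constant multiple of $\sqrt{\log n}$.

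**Inverse optimization**: Describing the costs that make given paths optimal by linear constraints is classical (Burton and Toint, 1992; Ahuja and Orlin, 2001). Mishra et al. (2024) use the Karush–Kuhn–Tucker (KKT) conditions to assign a convex set of costs to each observed decision. They intersect the product of these sets with the set of costs realizable by a model, and minimize the mean squared distance to the individual sets. Their loss remains meaningful when the intersection is empty. We take this formulation from them to state our combinatorial lower bound as a bound on their loss. They are given the decisions and design algorithms to minimize the loss, whereas we prove a lower bound on it that holds for all acceptable decisions. We do not use their convergence or generalization results.

**Graph constructions**: Feghali et al. (2023) used the Ramanujan graphs of Lubotzky et al. (1988) to obtain graphs of large girth with no matching cut, and we use the same graphs. Our recursive attachment of parallel copies resembles the diamond graphs of Newman and Rabinovich (2003). Our last gadget combines greedy girth constructions in the style of Erdős and Sachs (1963) with the two-neighbour rule of bootstrap percolation. The upper bound compresses gaps between weight scales, an idea related to the weight reduction of Klein and Subramanian (1997).

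We now state the problem and the main result.

## 3 Problem Formulation

Let $G=(V,E,w)$ be a connected, simple, undirected graph with $n\ge2$ vertices and positive weights. All paths are simple. For a cost vector $c\in\mathbb R_{>0}^E$, we write $c(P)$ for the cost of a path $P$ and $d_c$ for the shortest-path distance.

An $s$–$t$ path $P$ is *acceptable* if $w(P)\le\alpha\, d_w(s,t)$. We call $c$ an *$\alpha$-preserver* if every $c$-shortest path is acceptable. Define
$$R(G,\alpha):=\inf\left\{\frac{\max_e c_e}{\min_e c_e}\ :\ c\text{ is an }\alpha\text{-preserver}\right\},$$
and let $R(n,\alpha)$ be the supremum of $R(G,\alpha)$ over all such graphs on $n$ vertices.

**Theorem 3.1.** *For every $\alpha\ge1$ there is an integer $B=2^{O(\alpha^2)}$ such that, for all $n\ge2$,*
$$R(n,\alpha)\ \ge\ \frac{2^{(n-1)/B}}{2n}.$$
*For every $\varepsilon\in(0,1]$, we have $R(n,1+\varepsilon)\le 2(1+3/\varepsilon)^{n-2}$.*

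Hence $R(n,\alpha)=2^{\Theta(n)}$ for each fixed $\alpha>1$. The constant in $O(\alpha^2)$ is absolute, so $\alpha$ may also grow with $n$. If $\alpha=o(\sqrt{\log n})$, the lower bound is $2^{n^{1-o(1)}}$. If $\alpha$ is a sufficiently small constant multiple of $\sqrt{\log n}$, it is still $2^{\Omega(\sqrt n)}$.

### 3.1 Challenge in Forcing Routes

Call a path *forced* if it is the only acceptable path between its ends. Every preserver keeps the forced paths shortest, so one might try to derive the lower bound from them alone. The next proposition, proved in Appendix A, rules this out.

**Proposition 3.2.** *If $\alpha\ge4$, every graph has a cost vector of aspect ratio at most $6n+1$ under which each forced path is the unique shortest path between its ends.*

We therefore need a formulation in which the routes are free to vary.

## 4 Reduction to Convex Feasibility

An *admissible dataset* $\mathcal D$ consists of one acceptable path $P_{st}$ for each of the $N=\binom n2$ pairs of vertices. Each $P_{st}$ plays the role of an observed decision for the $s$–$t$ shortest-path linear program.

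Orient a path $P$ from $s$ to $t$. The KKT conditions for its optimality ask for vertex multipliers $\nu$ whose reduced costs are nonnegative everywhere and zero on $P$. This gives the polyhedral cone
$$C(P):=\Big\{q\in\mathbb R^E\ \Big|\ \exists\,\nu\in\mathbb R^V:\ |\nu_v-\nu_u|\le q_{uv}\ \text{ for all }uv\in E,\ \ \nu_v-\nu_u=q_{uv}\ \text{ for all arcs }(u,v)\text{ of }P\Big\}. \tag{1}$$

The realizable costs are those that are shared by all pairs and have range at most $R$. We set
$$\mathcal C_{\mathcal D}:=\prod_{\{s,t\}}C(P_{st}),\qquad \mathcal F_R:=\{(c,\dots,c)\mid c\in[1,R]^E\}.$$

**Proposition 4.1.** *$R(G,\alpha)$ is the infimum of those $R$ for which $\mathcal C_{\mathcal D}\cap\mathcal F_R\ne\emptyset$ for some admissible $\mathcal D$.*

The proof is in Appendix A. For a fixed dataset, the least such $R$ is the value of a linear program of polynomial size. In particular, $R(G,1)$ can be computed in polynomial time when shortest paths are unique. For larger stretch there can be exponentially many datasets, and we must show that the intersection is empty for all of them. We do so by bounding the distance between the two sets.

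## 5 Reduction to Empirical Risk Minimization

### 5.1 Reduction

For our sets, the loss of Mishra et al. (2024) is
$$h_{\mathcal D}(c):=\frac1{2N}\sum_{\{s,t\}}\ \min_{q\in C(P_{st})}\|c-q\|_2^2 .$$
It vanishes somewhere on $[1,R]^E$ exactly when $\mathcal C_{\mathcal D}\cap\mathcal F_R\neq\emptyset$.

Call a pair $\{s,t\}$ *fitted* by $c$ if the Euclidean distance from $c$ to $C(P_{st})$ is at most $1/100$. For such a pair, the multipliers of the projection of $c$ certify that $P_{st}$ is nearly optimal for $c$ itself. Throughout, we write $\gamma:=101/99$.

**Lemma 5.1.** *If $c\in[1,R]^E$ and $\{s,t\}$ is fitted, then $c(P_{st})\le\gamma\, d_c(s,t)$.*

### 5.2 A Uniform Bound on the Loss

**Theorem 5.2.** *For every $\alpha\ge1$ there is an integer $B=2^{O(\alpha^2)}$ with the following property. For every $n\ge2$ there is an $n$-vertex graph on which, for every admissible $\mathcal D$, every $R\ge1$ and every $c\in[1,R]^E$, at least*
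$$U:=\frac{n-1}{B\log_2(2nR)}-1$$
*pairs are not fitted. Consequently $h_{\mathcal D}(c)\ge 10^{-4}\,U/(2N)$.*

If $\mathcal C_{\mathcal D}\cap\mathcal F_R\ne\emptyset$, then $U\le0$, so $\log_2(2nR)\ge(n-1)/B$. Together with Proposition 4.1, this gives the lower bound in Theorem 3.1.

Theorem 5.2 also shows that a reweighting of polynomial aspect ratio fails in many places. Given $c$, choose $P_{st}$ to be both acceptable and $c$-shortest whenever such a path exists. For constant $\alpha$, it follows that $\Omega(n/\log n)$ pairs have no acceptable $c$-shortest path at all.

The next section builds the graph.

## 6 Lower Bound Construction

The construction alternates between two steps. The first increases a distance, but the cost vector decides where the larger distance appears, so the number of candidate locations grows. The second reduces the number of locations and loses part of the gain. The argument works because the second step can go from $k^3$ locations to $k$ with a loss that does not depend on $k$.

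Fix $g:=2\lceil\alpha\rceil+3$. In the lemmas below, $\mathcal D$ is any admissible dataset on the final graph $G$, the vector $c\in[1,R]^E$ is arbitrary, and $d:=d_c$. Diameters are measured with $d$. All proofs are in Appendix B.

### 6.1 Attaching Gadgets

A *gadget* is a simple graph $Y$ with a nonempty set $T$ of *terminals* such that $Y/T$ is connected and has girth at least $g$. Here $Y/T$ is obtained by merging all terminals into one vertex, and loops and parallel edges count as cycles. The other vertices of $Y$ are *inner*.

To *attach* $Y$ to a connected weighted graph of total weight $W$, we identify the terminals with distinct existing vertices, create the inner vertices, and give every edge of $Y$ weight $2\alpha W$.

The graph $G$ is the last member of a sequence $G_0\subset G_1\subset\cdots$, where $G_0$ is a single edge of weight $1$ and each step attaches one gadget. Let $d_i$ denote the $c$-distance inside $G_i$.

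**Lemma 6.1.** *Let $\{u,v\}$ be a fitted pair.*

*(a) If $u,v\in V(G_i)$, then $d_i(u,v)\le\gamma\, d(u,v)$.*

*(b) If $u,x,v$ is a two-edge path in one attached gadget, then $c_{ux}+c_{xv}\le\gamma\, d(u,v)$.*

Part (a) applies whichever route the dataset selects inside $G_i$. This is how the argument gets past Proposition 3.2.

The attachments are grouped into consecutive *stages*, with $G_0$ forming stage $0$. A pair *belongs* to the stage in which its later vertex is created. A stage is *fitted* if all pairs belonging to it are fitted.

### 6.2 Spreaders

A cost vector might put nearly all the cost of a gadget on a single cut, leaving every inner vertex close to a terminal. Our first gadget prevents this.

**Lemma 6.2.** *There is a connected gadget with two terminals and $K=2^{O(g)}$ vertices such that, in every partition of its vertices into two nonempty parts, some vertex has two neighbours in the other part.*

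We call this gadget a *spreader*. The *depth* of a vertex of an attached spreader is its $c$-distance, inside the spreader, to the nearer terminal. Let $\rho:=1/(2+\gamma)$.

**Lemma 6.3.** *A spreader attached at $s,t$ in a fitted stage has an inner vertex of depth at least $\rho\, d(s,t)$.*

### 6.3 Amplifiers

An *amplifier* on a pair $\{s,t\}$ is the following consecutive sequence of attachments.

1. Attach four spreaders $Y_1,Y_2,Y_3,Y_4$ at $s,t$.
2. For every inner vertex $u$ of $Y_1$ and every inner vertex $v$ of $Y_2$, attach a *left* spreader at $u,v$.
3. For every inner vertex $u$ of $Y_3$ and every inner vertex $v$ of $Y_4$, attach a *right* spreader at $u,v$.

An *output pair* consists of an inner vertex of a left spreader and an inner vertex of a right spreader. There are at most $K^6$ output pairs, and at most $4K+2K^3\le K^6$ vertices are created.

**Lemma 6.4.** *An amplifier on $\{s,t\}$ in a fitted stage has an output pair $\{y,z\}$ with $d(y,z)\ge\frac{21}{20}\,d(s,t)$.*

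### 6.4 Collectors

**Lemma 6.5.** *Let $\beta\ge5$ be an integer, let $k=\beta^{2g+1}$, and let $2\le M\le k^3$. There is a gadget with $M$ terminals and at most $2k^4$ inner vertices whose vertices are partitioned into layers $L_0,\dots,L_{6g+4}$ as follows. The last layer is $T$, the first satisfies $2\le|L_0|\le k$, and each vertex of $L_{j+1}$ has two distinct neighbours in $L_j$.*

We call this gadget a *collector*.

**Lemma 6.6.** *A collector attached in a fitted stage satisfies $\operatorname{diam}(L_0)\ge3^{-(6g+4)}\operatorname{diam}(T)$.*

### 6.5 The Graph

Set
$$r:=100(2g+1),\qquad \beta:=K^{600},\qquad k:=\beta^{2g+1}=K^{6r},\qquad B:=3k^4 .$$
Since $K=2^{O(g)}$, we have $B=2^{O(\alpha^2)}$. Let $S_0:=V(G_0)$. Given $S_{\ell-1}$ with $2\le|S_{\ell-1}|\le k$, stage $\ell$ proceeds as follows.

1. Form the list of all pairs in $S_{\ell-1}$.
2. Repeat $r$ times: build an amplifier on each listed pair, and replace the list by all of their output pairs.
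3. Attach a collector whose terminals are the vertices appearing in the final list. Let $S_\ell$ be its layer $L_0$.

**Lemma 6.7.** *Each stage $\ell\ge1$ is well defined and creates at most $B$ vertices. If it is fitted, then $\operatorname{diam}(S_\ell)\ge2\operatorname{diam}(S_{\ell-1})$.*

We run $L:=\lfloor(n-2)/B\rfloor$ stages. We then reach exactly $n$ vertices by attaching a pendant path at a vertex of the last stage. Since all distances between distinct vertices lie in $[1,nR]$, the doubling must be interrupted often. This proves Theorem 5.2, and Appendix B gives the count.

Outside the pendant path, every edge joins vertices of the same stage or of consecutive stages. For constant $\alpha$, the lower bound thus holds even for graphs of bounded degree and bounded pathwidth.

## 7 Upper Bound

The following proposition, proved in Appendix C, completes Theorem 3.1.

**Proposition 7.1.** *For $\varepsilon\in(0,1]$, every graph has a $(1+\varepsilon)$-preserver of aspect ratio at most $2(1+3/\varepsilon)^{n-2}$.*

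The proof scans a minimum spanning tree in order of weight. Whenever the next edge is more than $3/\varepsilon$ times heavier than all previous edges together, it shrinks the gap to exactly that factor.

## 8 Discussion

We showed that no constant stretch allows undirected graphs to be reweighted with subexponential aspect ratio, and that $2^{\Theta(n)}$ is the correct order for every constant stretch above $1$. The lower bound persists when the costs only need to lie within distance $1/100$ of each optimality cone.

Three questions remain open. (1) What is the least stretch that always allows polynomial aspect ratio? We have shown that it is $\Omega(\sqrt{\log n})$, and routing along a minimum spanning tree shows that it is at most $n-1$. (2) Does constant stretch help in planar graphs, where our expander-based gadgets are unavailable? (3) Can $R(G,\alpha)$ be approximated efficiently when $\alpha>1$?

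## References

Ahuja, R. K. and Orlin, J. B. Inverse optimization. *Operations Research*, 49(5), 2001.

Bernstein, A., Bodwin, G., and Wein, N. Are there graphs whose shortest path structure requires large edge weights? *ITCS*, 2024. arXiv:2308.13054.

Breusch, R. Zur Verallgemeinerung des Bertrandschen Postulates, daß zwischen $x$ und $2x$ stets Primzahlen liegen. *Mathematische Zeitschrift*, 34, 1932.

Burton, D. and Toint, P. L. On an instance of the inverse shortest paths problem. *Mathematical Programming*, 53, 1992.

Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12, 1963.

Feghali, C., Lucke, F., Paulusma, D., and Ries, B. Matching cuts in graphs of high girth and $H$-free graphs. *ISAAC*, 2023.

Klein, P. N. and Subramanian, S. A randomized parallel algorithm for single-source shortest paths. *Journal of Algorithms*, 25(2), 1997.

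Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 8(3), 1988.

Mishra, S., Raj, A., and Vaswani, S. From inverse optimization to feasibility to ERM. *ICML*, 2024. arXiv:2402.17890.

Newman, I. and Rabinovich, Y. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete & Computational Geometry*, 29, 2003.

Wang, M. Y. and Wein, N. Exponential lower bounds for integer-weighted shortest-paths preservers of DAGs. arXiv:2609.12211, 2026.

# Supplementary Material

**Organization of the Appendix**

- A: Proofs for the formulation and reductions
- B: Proofs for the lower bound
- C: Proof of the upper bound

## A Proofs for the Formulation and Reductions

### A.1 Proof of Proposition 3.2

Let $\kappa(e)$ be the least $w$-weight of a cycle through $e$, with $\kappa(e)=\infty$ if there is none. Define
$$c_e:=\frac{w_e}{\kappa(e)}+\frac1{6n}.$$
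The first term lies in $[0,1]$, so the aspect ratio is at most $6n+1$. Every cycle $Z$ satisfies $c(Z)\ge\sum_{e\in Z}w_e/w(Z)=1$.

Let $P$ be forced. It is then a $w$-shortest path. Suppose that $e\in P$ lies on a cycle $Z$. The graph $(P\cup Z)-e$ contains another path between the ends of $P$, and this path is not acceptable. Hence $w(P)+w(Z)>\alpha\, w(P)$. It follows that $\kappa(e)>3w(P)$ for all $e\in P$, and so $c(P)<\frac13+\frac16=\frac12$.

If $Q\neq P$ has the same ends, then $P\cup Q$ contains a cycle. Thus $c(Q)\ge1-c(P)>c(P)$. $\square$

### A.2 Proof of Proposition 4.1

Let $q\in C(P)$ have multipliers $\nu$, and let $Q$ be any path with the same ends $s,t$ as $P$. Summing the constraints of (1) along the two paths gives
$$q(P)=\nu_t-\nu_s\le q(Q). \tag{2}$$
Conversely, if $P$ is $c$-shortest, then $\nu=d_c(s,\cdot)$ shows that $c\in C(P)$.

Let $c$ be an $\alpha$-preserver of aspect ratio $R$, scaled so that $c\in[1,R]^E$. Choose a $c$-shortest path for each pair. The resulting dataset is admissible, and $(c,\dots,c)\in\mathcal C_{\mathcal D}\cap\mathcal F_R$.

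For the other direction, let $(c,\dots,c)\in\mathcal C_{\mathcal D}\cap\mathcal F_R$ with $\mathcal D$ admissible, and let $\eta>0$. A shortest $s$–$t$ path $Q$ for $c+\eta w$ satisfies
$$c(Q)+\eta\, w(Q)\le c(P_{st})+\eta\, w(P_{st}).$$
By (2), $c(Q)\ge c(P_{st})$. Therefore $w(Q)\le w(P_{st})$, and $Q$ is acceptable. So $c+\eta w$ is an $\alpha$-preserver. As $\eta\to0$, its aspect ratio tends to that of $c$, which is at most $R$. $\square$

### A.3 Proof of Lemma 5.1

Let $q$ be the projection of $c$ onto $C(P_{st})$. Each coordinate satisfies $|q_e-c_e|\le1/100\le c_e/100$. For a $c$-shortest $s$–$t$ path $Q$, inequality (2) gives
$$\tfrac{99}{100}\,c(P_{st})\le q(P_{st})\le q(Q)\le\tfrac{101}{100}\,d_c(s,t).\qquad\square$$

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 6.1

(a) Let $W_i$ be the total weight of $G_i$. Since $G_i$ is connected, $d_w(u,v)\le W_i$. Every edge outside $G_i$ has weight at least $2\alpha W_i$, so the acceptable path $P_{uv}$ lies in $G_i$. By Lemma 5.1,
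$$d_i(u,v)\le c(P_{uv})\le\gamma\, d(u,v).$$

(b) Suppose that the gadget $Y$ is attached to $G_{i-1}$ to form $G_i$, and let $\omega$ be the weight of its edges. As in (a), $P_{uv}$ lies in $G_i$. Since $d_w(u,v)\le2\omega$, it uses at most $2\alpha$ edges of $Y$.

Let $X$ be the set of edges of $Y$ that lie in exactly one of $P_{uv}$ and the path $u,x,v$. The two paths have the same ends, and every edge of $G_i$ at an inner vertex of $Y$ belongs to $Y$. Hence each inner vertex has even degree in $X$. By the handshake lemma, so does the merged vertex of $Y/T$.

If $X$ were nonempty, it would therefore contain a cycle of $Y/T$. This is impossible because $|X|\le2\alpha+2<g$. So $P_{uv}$ contains both $ux$ and $xv$. Being a simple $u$–$v$ path, it equals $u,x,v$. Lemma 5.1 now gives the claim. $\square$

The ends of a two-edge path in a gadget cannot both be terminals, since $Y/T$ would then have a cycle of length at most two. The pair of ends thus belongs to the stage in which the gadget is attached. In a fitted stage, part (b) consequently applies to every two-edge path of every gadget.

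### B.2 Proof of Lemma 6.2

We use the following case of the theorem of Lubotzky et al. (1988). For every prime $p>13$ with $p\equiv1\pmod4$, there is a connected $14$-regular graph on at most $p^3$ vertices, with girth at least $2\log_{13}p$ and second largest adjacency eigenvalue at most $2\sqrt{13}$.

For every $x\ge7$ there is a prime $p\equiv1\pmod4$ between $x$ and $2x$ (Breusch, 1932). Taking $x=13^g$ gives a graph $Y$ with $K\le8\cdot13^{3g}$ vertices and girth at least $2g$.

Choose terminals $s,t$ that are $g$ steps apart along a shortest cycle. An $s$–$t$ path with fewer than $g$ edges would create a cycle shorter than $2g$, so none exists. Every cycle of $Y/\{s,t\}$ comes from a cycle of $Y$ or from an $s$–$t$ path. Hence $Y$ is a gadget.

For a partition into nonempty parts $A,A'$, the standard spectral bound on cuts gives
$$e(A,A')\ge(14-2\sqrt{13})\,\frac{|A|\,|A'|}{K}\ge3\min(|A|,|A'|).$$
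Some vertex of the smaller part therefore has at least two neighbours in the other part. $\square$

### B.3 Proof of Lemma 6.3

Write $f$ for depth and $D:=d(s,t)$. Assign each vertex of the spreader to a terminal that realizes its depth. Costs are positive, so each terminal is assigned to itself and both parts are nonempty.

By Lemma 6.2, some vertex $x$ has two neighbours $u,v$ in the other part. Without loss of generality, $x$ is assigned to $s$, and $u,v$ are assigned to $t$. The triangle inequality gives
$$D\le f(x)+c_{xu}+f(u),\qquad D\le f(x)+c_{xv}+f(v).$$
By Lemma 6.1(b), and because $u$ and $v$ can be joined through $t$,
$$c_{xu}+c_{xv}\le\gamma\, d(u,v)\le\gamma\,\big(f(u)+f(v)\big).$$
Combining the three inequalities,
$$2D\le2f(x)+(1+\gamma)\big(f(u)+f(v)\big)\le(4+2\gamma)\max f.$$
Thus $\max f\ge\rho D>0$, and a vertex attaining the maximum is inner. $\square$

### B.4 Proof of Lemma 6.4

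Let $D:=d(s,t)$. Let $G_i$ be the graph just after step 1 of the amplifier, and $G_j$ the graph just after step 3. Every pair to which we apply Lemma 6.1 belongs to the current stage and is therefore fitted.

By Lemma 6.3, each $Y_a$ has an inner vertex $m_a$ of depth at least $\rho D$. In $G_i$, a path starting at $m_a$ can leave $Y_a$ only through $s$ or $t$. Hence
$$d_i(m_a,s),\ d_i(m_a,t)\ge\rho D,\qquad d_i(m_1,m_2),\ d_i(m_3,m_4)\ge2\rho D.$$
Lemma 6.1(a) transfers these bounds to $G$:
$$d(m_a,s),\ d(m_a,t)\ge\frac{\rho D}{\gamma},\qquad d(m_1,m_2),\ d(m_3,m_4)\ge\frac{2\rho D}{\gamma}. \tag{3}$$

Apply Lemma 6.3 to the left spreader at $m_1,m_2$ and to the right spreader at $m_3,m_4$. This yields inner vertices $y$ and $z$ of these spreaders, each of depth at least $2\rho^2D/\gamma$. They form an output pair.

Consider any $y$–$z$ path in $G_j$. It must visit $\{s,t\}$, because this set separates $y$ from $z$ in $G_j$. Before its first visit, the path travels inside the spreader of $y$ to $m_1$ or $m_2$, at cost at least $2\rho^2D/\gamma$. It then continues to $\{s,t\}$, at cost at least $\rho D/\gamma$ by (3).

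The same bounds hold for the part of the path after its last visit to $\{s,t\}$, and the two parts share no edge. Therefore $d_j(y,z)\ge2(\rho+2\rho^2)D/\gamma$. A further use of Lemma 6.1(a) gives
$$d(y,z)\ge\frac{2(\rho+2\rho^2)}{\gamma^2}\,D.$$
Since $\rho=99/299>0.331$ and $\gamma^2<1.041$, the coefficient exceeds $1.1/1.041>21/20$. $\square$

### B.5 Proof of Lemma 6.5

In this proof, distances count edges. Put $\Delta:=4\beta+2\le\beta^2$ and $J:=6g+3$. Then $k>2\Delta^g$ and $k\beta^J=k^4$. In a graph of maximum degree $\Delta$, at most $\Delta^g$ vertices are within distance $g-1$ of a given vertex.

*Inner layers.* Start with a set $L_0$ of $k$ isolated vertices. For $j=0,\dots,J-1$, create $\beta|L_j|$ vertices of $L_{j+1}$ one at a time. Join each new vertex to two *parents* in $L_j$ that currently have fewer than $4\beta$ children each and are at distance at least $g$ from one another. All degrees stay at most $\Delta$.

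Such parents always exist. At most $2\beta|L_j|$ edges join $L_j$ to $L_{j+1}$, so at most $|L_j|/2$ vertices of $L_j$ already have $4\beta$ children. This leaves at least $k/2>\Delta^g$ available vertices. We choose one of them, and then another outside its ball of radius $g-1$. No cycle shorter than $g$ is created. At the end, $|L_J|=k^4$ and there are at most $2k^4$ vertices in total.

*Terminals.* Add a vertex $\tau$. Repeat the following $2M$ times: join $\tau$ to a vertex of $L_J$ whose current distance from $\tau$ is at least $g$.

This is always possible. Any other vertex closer than $g$ to $\tau$ is within distance $g-2$ of a neighbour of $\tau$, by a path that avoids $\tau$. There are at most $2M\Delta^g<k^4$ such vertices. Again no cycle shorter than $g$ is created.

Now split $\tau$ into $M$ terminals, each receiving two of its $2M$ distinct neighbours as parents. These terminals form $L_{J+1}=T$.

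*Pruning.* Delete every inner vertex that is not an ancestor of a terminal. The quotient by $T$ is now connected and still has girth at least $g$. Each surviving vertex outside $L_0$ keeps both of its parents. In particular, $2\le|L_0|\le k$. $\square$

### B.6 Proof of Lemma 6.6

Let $x\in L_{j+1}$ have distinct neighbours $u,v\in L_j$. By Lemma 6.1(b),
$$c_{ux}+c_{xv}\le\gamma\operatorname{diam}(L_j).$$
So $x$ is within distance $\frac\gamma2\operatorname{diam}(L_j)$ of $L_j$. Applying this to any two vertices of $L_{j+1}$ gives
$$\operatorname{diam}(L_{j+1})\le(1+\gamma)\operatorname{diam}(L_j)\le3\operatorname{diam}(L_j).$$
The claim follows by iterating over $j=0,\dots,6g+3$. $\square$

### B.7 Proof of Lemma 6.7

After $i$ rounds the list is nonempty and has at most $\frac12k^2K^{6i}$ pairs. Since $K^{6r}=k$, the final list involves between $2$ and $k^3$ vertices. Lemma 6.5 therefore supplies the collector.

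The number of amplifiers is at most
$$\sum_{i=0}^{r-1}\tfrac12k^2K^{6i}\le\frac{k^3}{K^6},$$
and each creates at most $K^6$ vertices. The stage thus creates at most $k^3+2k^4\le B$ vertices.

Suppose that the stage is fitted. Start from a pair attaining $\operatorname{diam}(S_{\ell-1})$ and apply Lemma 6.4 in each of the $r$ rounds. This produces two terminals of the collector at distance at least $(21/20)^r\operatorname{diam}(S_{\ell-1})$.

We have $(21/20)^{23}>3$ and $r\ge23(6g+5)$. By Lemma 6.6,
$$\operatorname{diam}(S_\ell)\ge3^{-(6g+4)}\cdot3^{6g+5}\operatorname{diam}(S_{\ell-1})\ge2\operatorname{diam}(S_{\ell-1}).\qquad\square$$

### B.8 Proof of Theorem 5.2

Take the graph of Section 6.5, which depends only on $n$ and $\alpha$. Its pendant path is a gadget with one terminal, so the lemmas above apply. Fix an admissible $\mathcal D$ and $c\in[1,R]^E$. Each $S_\ell$ has at least two vertices, so
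$$1\le\operatorname{diam}(S_\ell)\le nR.$$
By Lemma 6.7, a run of consecutive fitted stages among $1,\dots,L$ has length at most $\log_2(nR)$.

Suppose that $b$ of these stages are not fitted. The others form at most $b+1$ runs, so $L-b\le(b+1)\log_2(nR)$. Rearranging,
$$(b+1)\log_2(2nR)\ge L+1=\left\lceil\frac{n-1}{B}\right\rceil .$$
Hence $b\ge U$.

Each of these $b$ stages contains a pair that is not fitted, and no pair belongs to two stages. Each such pair contributes more than $10^{-4}/(2N)$ to $h_{\mathcal D}(c)$. $\square$

## C Proof of the Upper Bound

We prove Proposition 7.1. Let $\Lambda:=3/\varepsilon\ge3$. List the edges $e_1,\dots,e_{n-1}$ of a minimum spanning tree so that their weights satisfy $w_1\le\dots\le w_{n-1}$, and put $\sigma_i:=w_1+\dots+w_i$. Divide the indices into consecutive *blocks*, starting a new block at $j+1$ exactly when $w_{j+1}>\Lambda\sigma_j$.

Call an edge *tight* if its weight equals the $w$-distance between its ends. Tree edges are tight, and so are all edges of $w$-shortest paths. For a tight edge $e$, let $i(e)$ be the largest index on the tree path between its ends, and place $e$ in the block of $i(e)$. Minimality of the tree and tightness give
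$$w_{i(e)}\le w_e\le\sigma_{i(e)}. \tag{4}$$

*The costs.* A tight edge $e$ in block $b$ receives cost $c_e:=\theta_bw_e$, where the scales are defined in order. Write $\sigma_i':=c_{e_1}+\dots+c_{e_i}$. Set $\theta_1:=1/w_1$. If block $b\ge2$ starts at $j+1$, set
$$\theta_b:=\frac{\Lambda\sigma_j'}{w_{j+1}}.$$
Edges that are not tight receive cost $2\sigma'_{n-1}$. By (4), every edge $e$ of a block starting at $j+1\ge2$ satisfies
$$w_e\ge w_{j+1}>\Lambda\sigma_j,\qquad c_e\ge\Lambda\sigma_j'. \tag{5}$$

*Aspect ratio.* If block $b\ge2$ starts at $j+1$, then $\theta_b\sigma_j\le\sigma'_j$. Adding the tree edges of the block one at a time shows that $\theta_b\sigma_i\le\sigma'_i$ for every index $i$ in the block. For $b=1$ this holds with equality.

If $i$ and $i+1$ both lie in block $b$, it follows that $c_{e_{i+1}}\le\theta_b\Lambda\sigma_i\le\Lambda\sigma'_i$. If $i+1$ starts a block, then $c_{e_{i+1}}=\Lambda\sigma'_i$. Since $\sigma_1'=1$, we obtain $\sigma'_{n-1}\le(1+\Lambda)^{n-2}$.

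By (4) and (5), every tight edge has cost in $[1,\sigma'_{n-1}]$. The aspect ratio is therefore at most $2(1+\Lambda)^{n-2}$.

*Stretch.* Consider a pair $u,v$ for which the largest index on the tree path lies in block $b$. Let $P$ be any $c$-shortest $u$–$v$ path and $Q$ a $w$-shortest one. We show by induction on $b$ that $w(P)\le(1+\varepsilon)w(Q)$.

Comparing with the tree path and using (5), both $P$ and $Q$ consist of tight edges from blocks $1,\dots,b$. If $b=1$, then $c$ is proportional to $w$ on these edges, and the claim holds.

Suppose that block $b\ge2$ starts at $j+1$. Call the components of the forest $\{e_1,\dots,e_j\}$ *clusters*. Every edge of an earlier block has both ends in one cluster. Let $P_b$ and $Q_b$ be the sets of block-$b$ edges of $P$ and $Q$. The vertices $u$ and $v$ lie in different clusters, so $Q_b\ne\emptyset$ and $w(Q)\ge w_{j+1}$.

The set $Q_b$ together with the forest connects $u$ to $v$. Hence $c(P_b)\le c(P)\le c(Q_b)+\sigma'_j$. Dividing by $\theta_b$,
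$$w(P_b)\le w(Q_b)+\frac{w_{j+1}}{\Lambda}\le\Big(1+\frac1\Lambda\Big)w(Q).$$

The remaining edges of $P$ form maximal subpaths, each within a cluster. These subpaths lie in distinct clusters. Otherwise, $P$ would use a block-$b$ edge, of cost at least $\Lambda\sigma_j'$, between two vertices at $c$-distance at most $\sigma'_j$.

Each of these subpaths is $c$-shortest. By induction, its $w$-weight is at most $1+\varepsilon\le2$ times the $w$-weight of the tree of its cluster. Together they have weight at most $2\sigma_j\le2w(Q)/\Lambda$. We conclude that
$$w(P)\le\Big(1+\frac3\Lambda\Big)w(Q)=(1+\varepsilon)\,w(Q).\qquad\square$$
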